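# A Short Proof That Generalized Entropies Define Metrics on Partitions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Simovici and Jaroszewicz proved that, for every $\beta\ge 1$, their generalized conditional entropy yields a metric and a normalized metric on the partitions of a finite set. We give a short, self-contained proof of both statements that treats all $\beta\geq 1$ at once, including the Shannon and Gini cases. When conditional entropy is written as an average over points, the triangle inequality follows from a comparison of two fractions and one application of Jensen's inequality.*

RÉSUMÉ. *Simovici et Jaroszewicz ont montré que, pour tout $\beta\ge1$, leur entropie conditionnelle généralisée fournit une métrique et une métrique normalisée sur les partitions d'un ensemble fini. Nous en donnons une preuve courte et autonome, fondée sur la comparaison de deux fractions et sur une seule application de l'inégalité de Jensen.*

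KEYWORDS: *conditional entropy, Gini index, partition, metric, Jensen's inequality*

MOTS-CLÉS : *entropie conditionnelle, indice de Gini, partition, métrique, inégalité de Jensen*

## 1. Introduction

In [SIM 03], Simovici and Jaroszewicz attached a conditional entropy to each of the partition entropies $\mathcal H_\beta$ that they had axiomatized in [SIM 02]. Their main result (Corollary 2.13 and Theorem 2.14 of [SIM 03]) is that, for $\beta\ge1$, the functions $d_\beta$ and $e_\beta$ defined below are metrics, with $0\le e_\beta\le1$. Section 2 proves this directly from the definitions. The only outside result used is Jensen's inequality: if $f$ is concave on an interval containing $t_1,\dots,t_n$, then $\frac1n\sum_i f(t_i)\le f\left(\frac1n\sum_i t_i\right)$.

Throughout, $A$ is a finite nonempty set, $\mathsf{PART}(A)$ is its set of partitions, and $\omega=\{A\}$. We write $\pi(x)$ for the block of $\pi$ that contains $x$. For a nonempty $C\subseteq A$, the nonempty sets $B\cap C$ with $B\in\pi$ form a partition $\pi_C$ of $C$.

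Fix $\beta\ge1$ and a constant $c>0$. The entropy of $\pi\in\mathsf{PART}(A)$ is

$$
\mathcal H_\beta(\pi)=c\left(1-\sum_{B\in\pi}\left(\frac{|B|}{|A|}\right)^{\beta}\right)\quad(\beta>1),
\qquad
\mathcal H_1(\pi)=-c\sum_{B\in\pi}\frac{|B|}{|A|}\log_2\frac{|B|}{|A|}.
$$

The values $\beta=1$ and $\beta=2$ give the Shannon entropy and the Gini index.

**Definition 1.1** ([SIM 03]) For $\pi,\sigma\in\mathsf{PART}(A)$, put

$$
\mathcal H_\beta(\pi|\sigma)=\sum_{C\in\sigma}\frac{|C|}{|A|}\,\mathcal H_\beta(\pi_C),
\qquad
d_\beta(\pi,\sigma)=\mathcal H_\beta(\pi|\sigma)+\mathcal H_\beta(\sigma|\pi),
$$

$$
e_\beta(\pi,\sigma)=\frac{2d_\beta(\pi,\sigma)}{d_\beta(\pi,\sigma)+\mathcal H_\beta(\pi)+\mathcal H_\beta(\sigma)}.
$$

The denominator vanishes only for $\pi=\sigma=\omega$, and we set $e_\beta(\omega,\omega)=0$. □

## 2. Conditional Entropy as an Average over Points

For $u\ge1$, let

$$
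L(u)=c\,(1-u^{1-\beta})\quad(\beta>1),\qquad L(u)=c\log_2u\quad(\beta=1).
$$

The function $L$ is increasing and concave, and it vanishes exactly at $u=1$. For $u,v\geq 1$, substitution and the bound $u^{1-\beta}\le1$ give

$$
L(uv)=L(u)+u^{1-\beta}L(v)\le L(u)+L(v). \tag{1}
$$

The entropy of a partition whose blocks have relative sizes $p_i$ is $\sum_i p_iL(1/p_i)$. Thus each nonempty set $B\cap C$, with $B\in\pi$ and $C\in\sigma$, contributes $\frac{|B\cap C|}{|A|}L\left(\frac{|C|}{|B\cap C|}\right)$ to $\mathcal H_\beta(\pi|\sigma)$. In other words,

$$
\mathcal H_\beta(\pi|\sigma)=\frac1{|A|}\sum_{x\in A}L\left(\frac{|\sigma(x)|}{|\pi(x)\cap\sigma(x)|}\right). \tag{2}
$$

Up to a constant factor, $L$ is the deformed logarithm associated with Tsallis entropy. Its product rule and the expression of entropy through it are standard [FUR 06, RAS 15].

**Theorem 2.1** *For $\beta\ge1$ and $\pi,\sigma,\tau\in\mathsf{PART}(A)$,*

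$$
\mathcal H_\beta(\pi|\tau)\le\mathcal H_\beta(\pi|\sigma)+\mathcal H_\beta(\sigma|\tau).
$$

**Proof.** For a point $x$ lying in the blocks $B\in\pi$, $C\in\sigma$ and $D\in\tau$, put

$$
t(x)=\frac{|C\cap D|}{|B\cap C\cap D|}\ge1 .
$$

Since $\frac{|D|}{|B\cap D|}\le\frac{|D|}{|B\cap C\cap D|}=t(x)\cdot\frac{|D|}{|C\cap D|}$ and $L$ is increasing, (1) gives

$$
L\left(\frac{|D|}{|B\cap D|}\right)\le L(t(x))+L\left(\frac{|D|}{|C\cap D|}\right). \tag{3}
$$

Now fix $B$ and $C$ with $B\cap C\neq\emptyset$. Each block $D$ that meets $B\cap C$ contributes exactly $|C\cap D|$ to $\sum_{x\in B\cap C}t(x)$, so this sum is at most $|C|$. As $L$ is concave and increasing, Jensen's inequality gives

$$
\sum_{x\in B\cap C}L(t(x))\le|B\cap C|\;L\left(\frac{|C|}{|B\cap C|}\right). \tag{4}
$$

Hence the average of $L(t(x))$ over $A$ is at most $\mathcal H_\beta(\pi|\sigma)$. By (2), averaging (3) over $A$ proves the theorem. ∎

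**Corollary 2.2** *For $\beta\ge1$, $d_\beta$ is a metric on $\mathsf{PART}(A)$, and $d_\beta(\pi,\omega)=\mathcal H_\beta(\pi)$.*

**Proof.** Symmetry is clear. Adding Theorem 2.1 to its version with $\pi$ and $\tau$ exchanged gives the triangle inequality. By (2), $\mathcal H_\beta(\pi|\sigma)\ge0$, with equality exactly when $\sigma(x)\subseteq\pi(x)$ for all $x$. So $d_\beta(\pi,\sigma)\geq 0$, with equality exactly when $\pi=\sigma$. Finally, $\mathcal H_\beta(\omega|\pi)=0$ and $\mathcal H_\beta(\pi|\omega)=\mathcal H_\beta(\pi)$. ∎

The denominator of $e_\beta(\pi,\sigma)$ is therefore the perimeter of the triangle $\omega,\pi,\sigma$. This identifies $e_\beta$ as the Steinhaus (or biotope) transform of $d_\beta$, a construction known to preserve metrics; see [DEZ 09], and [MAR 58] for its prototype on sets. We include the usual argument. The proof in [SIM 03] handles the fractions in the same way, but obtains the required bounds from separate entropy inequalities.

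**Theorem 2.3** *For $\beta\ge1$, $e_\beta$ is a metric on $\mathsf{PART}(A)$ with values in $[0,1]$.*

**Proof.** By Corollary 2.2, $e_\beta$ is symmetric and nonnegative, and it vanishes exactly on equal partitions. A side of a triangle is at most half its perimeter, so $e_\beta\le1$.

For the triangle inequality we may assume that $\pi,\sigma,\tau$ are distinct. Put $a=d_\beta(\pi,\sigma)$, $b=d_\beta(\sigma,\tau)$ and $s=\mathcal H_\beta(\pi)+\mathcal H_\beta(\tau)$. The quadrilateral $\omega,\pi,\sigma,\tau$ has perimeter $a+b+s$, and deleting a vertex cannot increase a perimeter. Hence

$$
e_\beta(\pi,\sigma)+e_\beta(\sigma,\tau)\ge\frac{2(a+b)}{a+b+s}\ge\frac{2d_\beta(\pi,\tau)}{d_\beta(\pi,\tau)+s}=e_\beta(\pi,\tau),
$$

where the second inequality holds because $a+b\ge d_\beta(\pi,\tau)$ and $z/(z+s)$ is nondecreasing for $z>0$. ∎

This completes the proof of the main result.

## 3. Monotonicity under the Splitting of a Block

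To support the use of these distances in decision trees, Theorem 3.1 of [SIM 03] shows that splitting a block contained in a single target class cannot reduce the distance to the target partition. The case $\beta=1$ is due to López de Mántaras [MÁN 91]. This property also follows from (1) and (2).

**Theorem 3.1** *Let $\beta\ge1$ and $\pi,\sigma\in\mathsf{PART}(A)$. Suppose that a block $B$ of $\pi$ lies in a block $C$ of $\sigma$, and that $\pi'$ arises from $\pi$ by splitting $B$. Then $d_\beta(\pi,\sigma)\le d_\beta(\pi',\sigma)$ and $e_\beta(\pi,\sigma)\le e_\beta(\pi',\sigma)$.*

**Proof.** Replacing $\pi$ by $\pi'$ affects only the terms with $x\in B$ in the averages (2). In $\mathcal H_\beta(\sigma|\pi)$ these terms equal $L(1)=0$ both before and after the split. In $\mathcal H_\beta(\pi|\sigma)$, by the identity in (1), the term of $x$ increases by

$$
\left(\frac{|B|}{|C|}\right)^{\beta-1}L\left(\frac{|B|}{|\pi'(x)|}\right)\ge0 .
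$$

In $\mathcal H_\beta(\pi)=\mathcal H_\beta(\pi|\omega)$ it increases by the same expression with $A$ in place of $C$, which is no larger.

Thus $d=d_\beta(\pi,\sigma)$ increases by some $p$, and $s=\mathcal H_\beta(\pi)+\mathcal H_\beta(\sigma)$ increases by some $q$, where $p\ge q\ge0$. This proves the first inequality. The second is trivial if $d=0$. Otherwise $0<d\le s$ by Corollary 2.2, so $dq\le sp$, which rearranges to

$$
\frac{2d}{d+s}\le\frac{2(d+p)}{d+p+s+q}.
$$

∎

## 4. Comparison and Conclusions

The shortest earlier proof for $d_\beta$ known to us is Rastegin's [RAS 15, Section II], which is stated for random variables and does not treat $e_\beta$. (The metrics of [FUR 06] use the weights $(|C|/|A|)^\beta$ and are different functions when $\beta>1$.) Both [SIM 03] and [RAS 15] use the chain

$$
\mathcal H_\beta(\pi|\tau)\le\mathcal H_\beta(\pi\wedge\sigma|\tau)\le\mathcal H_\beta(\pi|\sigma\wedge\tau)+\mathcal H_\beta(\sigma|\tau)\le\mathcal H_\beta(\pi|\sigma)+\mathcal H_\beta(\sigma|\tau),
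$$

where $\wedge$ denotes the coarsest common refinement. Each link is a separate theorem: monotonicity in the first argument, a weak chain rule, and monotonicity in the second argument. Rastegin proves the first two and cites the third. The proof in [SIM 03] also uses the covering relation of the partition lattice and decomposition formulas for sums of partitions. Both papers appeal to known results for $\beta=1$.

The present proof descends from this chain, since the average of $L(t(x))$ is $\mathcal H_\beta(\pi|\sigma\wedge\tau)$. The simplification comes from making the comparison at a single point, before any sum is taken.

- The first two theorems are replaced by (3), which needs only the inclusion $B\cap C\cap D\subseteq B\cap D$ and the elementary properties of $L$.
- The third is replaced by the count leading to (4). This is the familiar argument for the log-sum inequality [COV 06], with $L$ in place of the logarithm.
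- The Shannon case needs no separate argument, and the normalization needs nothing about entropy beyond Corollary 2.2.

The proofs in Section 2 use only that $L$ is nondecreasing and concave on $[1,\infty)$, vanishes exactly at $1$, and satisfies $L(uv)\le L(u)+L(v)$. Every such function, for example $\min(\log_2u,1)$, therefore gives a metric and a normalized metric if (2) is taken as the definition of conditional entropy and entropy is defined by conditioning on $\omega$.

The last of these conditions explains the restriction on $\beta$. For $0<\beta<1$, the conditional entropy of [SIM 03] is given by (2) with $L(u)=c(u^{1-\beta}-1)$. Let $\iota$ and $\sigma$ divide a four-element set into singletons and into two pairs, respectively. Then

$$
d_\beta(\iota,\omega)=L(4)=(1+2^{1-\beta})L(2)>2L(2)=d_\beta(\iota,\sigma)+d_\beta(\sigma,\omega),
$$

so the triangle inequality for $d_\beta$ fails.
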